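\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\hR}{\hat{\mathcal{R}}}
\newcommand{\hA}{\hat{\mathcal{A}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathfrak{R}}

\title{A short proof of the risk bounds for anomaly detection\\ based on risk estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hien, Patra and Ben Taieb bounded the estimation error of two semi-supervised anomaly detectors, which minimize a nonnegative and an unbiased risk estimator. Their proof for the nonnegative estimator controls its bias and then symmetrizes a two-sided deviation through the truncation at zero. We show that neither step is needed. The nonnegative estimator is the larger of two sums of independent terms: one is unbiased, and the mean of the other is at most the risk. Both bounds therefore follow from a single one-sided inequality for sums, which we prove directly from Hoeffding's lemma. The shorter proof also gives more. For the nonnegative estimator, it removes two assumptions and the bias term, and it divides the complexity term by four.
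\end{abstract}

\section{Introduction}

In semi-supervised anomaly detection (AD), the learner receives normal examples, anomalous examples, and an unlabeled mixture of the two. \citet{Hien2023} train a classifier on such data by minimizing an estimate of its risk, following work on positive and unlabeled (PU) learning \citep{Plessis2014,Kiryo2017,Sakai2017}. They study an unbiased estimator, and a nonnegative one in which a term is truncated at zero. Their main theoretical result is an estimation error bound for the minimizer of the nonnegative estimator (their Theorem~2), with a companion bound for the unbiased one (their Theorem~3).

The truncation is what makes the first bound harder, because the truncated estimator is not a sum of independent terms. The established method, due to \citet{Kiryo2017}, shows that it is nevertheless close to the risk, from both sides and uniformly over the function class. An estimation error bound needs much less: a lower bound on the estimator at the learned classifier, and an upper bound at the best classifier in the class. For the lower bound the truncation can be discarded, since it only increases the estimator. For the upper bound the classifier is fixed, and the truncation is a choice between two ordinary sums.

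\textbf{Contributions}\quad This observation leads to the following.
\begin{itemize}[leftmargin=0.5cm]
\item We prove Theorems~2 and~3 of \citet{Hien2023} together, by one short argument. It uses no bias estimate, no ghost sample and no two-sided deviation. It invokes neither McDiarmid's inequality nor the Ledoux--Talagrand contraction theorem.
\item The resulting bound implies both theorems with their stated constants. It does not require the class to be closed under negation, or the risk on normal data to be bounded away from zero.
\end{itemize}

\textbf{Organization}\quad Section~\ref{sec:background} recalls the estimators and the bounds to be proved. Section~\ref{sec:approach} gives the two ingredients of the argument, and Section~\ref{sec:bounds} states what they yield. Sections~\ref{sec:related}--\ref{sec:conclusion} cover earlier work, limitations and conclusions. The complete proofs are in the supplementary material.

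\section{Background on risk estimators}
\label{sec:background}

We use the notation of \citet{Hien2023}. The normal class $y=+1$ and the anomalous class $y=-1$ have densities $p_p,p_n$ on $\mathbb R^d$ and known priors $\pi_p,\pi_n$. The unlabeled density is $p=\pi_pp_p+\pi_np_n$. The data are mutually independent points
\[
\{x_i^p\}_{i=1}^{n_p}\sim p_p,\qquad \{x_i^n\}_{i=1}^{n_n}\sim p_n,\qquad \{x_i^u\}_{i=1}^{n_u}\sim p.
\]
For a loss $\ell$, a decision function $g:\mathbb R^d\to\mathbb R$ and $q\in\{p,n,u\}$, put
\[
\hR_q^\pm(g)=\frac1{n_q}\sum_{i=1}^{n_q}\ell(g(x_i^q),\pm1),\qquad \R_q^\pm(g)=\E\hR_q^\pm(g).
\]
The risk is $\R(g)=\pi_p\R_p^+(g)+\pi_n\R_n^-(g)$.

\textbf{The two estimators}\quad Fix $a\in[0,1]$. The nonnegative and the unbiased estimators are
\begin{align*}
\hR_s^1(g)&=\hA(g)+a\max\{0,\ \hR_u^+(g)-\pi_n\hR_n^+(g)\},\\
\hR_s^2(g)&=\hA(g)+a\big(\hR_u^+(g)-\pi_n\hR_n^+(g)\big),
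\end{align*}
where $\hA(g)=(1-a)\pi_p\hR_p^+(g)+\pi_n\hR_n^-(g)$ is their common part. Let $\hat g^1$, $\hat g^2$ and $g^*$ minimize $\hR_s^1$, $\hR_s^2$ and $\R$ over a class $\G$.

\textbf{Standing assumptions}\quad The class $\G$ is any nonempty set of measurable functions with $\|g\|_\infty\le C_g$. On $[-C_g,C_g]$, the maps $\ell(\cdot,\pm1)$ are $L_\ell$-Lipschitz and take values in $[0,C_\ell]$, where $C_\ell>0$. All suprema over $\G$ are taken to be measurable, which is automatic for countable $\G$. Measurability and $\ell\ge0$ are implicit in \citet{Hien2023}, whose truncation and bounded-difference estimates both rely on $\ell\geq 0$.

\textbf{The known bounds}\quad Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, independent of everything else. The Rademacher complexity is $\Rad_{m,\mu}(\G)=\E\sup_{g\in\G}\frac1m\sum_{i=1}^m\sigma_ig(X_i)$, with $X_i$ drawn independently from $\mu$. For $\delta\in(0,1)$, write
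\begin{align*}
\Rad&=(1-a)\pi_p\Rad_{n_p,p_p}(\G)+(1+a)\pi_n\Rad_{n_n,p_n}(\G)+a\,\Rad_{n_u,p}(\G),\\
\Delta(\delta)&=2C_\ell\sqrt{\ln(2/\delta)/2}\,\Big(\frac{(1-a)\pi_p}{\sqrt{n_p}}+\frac{(1+a)\pi_n}{\sqrt{n_n}}+\frac{a}{\sqrt{n_u}}\Big).
\end{align*}
\citet{Hien2023} take $0<a<1$. Their Theorem~2 further assumes that (i) $\R_p^+(g)\ge\rho>0$ for all $g\in\G$, and (ii) $\G=-\G$. It asserts that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:old1}
\R(\hat g^1)-\R(g^*)\le 8L_\ell\Rad+\Delta(\delta)+2a\pi_nC_\ell\exp\Big(-\frac{2\pi_p^2\rho^2}{C_\ell^2(1/n_u+\pi_n^2/n_n)}\Big).
\end{equation}
Their Theorem~3 needs neither (i) nor (ii), and asserts that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:old2}
\R(\hat g^2)-\R(g^*)\le 4L_\ell\Rad+\Delta(\delta/3).
\end{equation}

\section{The proposed approach}
\label{sec:approach}

\textbf{A maximum of two sums}\quad Move $\hA(g)$ inside the maximum that defines $\hR_s^1(g)$. Since $\R_u^+(g)-\pi_n\R_n^+(g)=\pi_p\R_p^+(g)\ge0$, we obtain
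\begin{equation}
\label{eq:max}
\hR_s^1(g)=\max\{\hR_s^2(g),\ \hA(g)\},\qquad \E\hR_s^2(g)=\R(g),\qquad \E\hA(g)\le\R(g).
\end{equation}
In particular $\hR_s^2\le\hR_s^1$, so for both $j=1$ and $j=2$,
\begin{equation}
\label{eq:erm}
\hR_s^2(\hat g^j)\le\hR_s^j(\hat g^j)\le\hR_s^j(g^*)\le\hR_s^1(g^*).
\end{equation}
Thus $\hR_s^2(\hat g^j)-T\le0$ for at least one of the two choices $T=\hR_s^2(g^*)$ and $T=\hA(g^*)$. For either choice and any fixed $g$, the difference $\hR_s^2(g)-T$ is a sum of independent terms with mean at least $\R(g)-\R(g^*)$. No truncation remains.

\textbf{A one-sided inequality for sums}\quad It remains to show that such a sum does not fall far below its mean for any $g\in\G$. The following statement is classical in substance. Our proof replaces the usual three stages (concentration, symmetrization and contraction) by a single pass over the sample.

\begin{proposition}
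\label{prop:sum}
Let $X_1,\dots,X_N$ be independent random points of $\mathbb R^d$. Let $f_i:\G\times\mathbb R^d\to\mathbb R$ be bounded and measurable in the second argument. Suppose that, for all $g,g'\in\G$ and $x,x'\in\mathbb R^d$,
\begin{equation}
\label{eq:cond}
|f_i(g,x)-f_i(g',x)|\le L_i|g(x)-g'(x)|,\qquad |f_i(g,x)-f_i(g,x')|\le c_i,
\end{equation}
where $L_i,c_i\ge0$ and $v=\sum_ic_i^2>0$. Put $Z(g)=\sum_if_i(g,X_i)$. Then for $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:sum}
\sup_{g\in\G}\big(\E Z(g)-Z(g)\big)\le2\E\sup_{g\in\G}\sum_{i=1}^NL_i\sigma_ig(X_i)+\sqrt{v\ln(1/\delta)/2}.
\end{equation}
\end{proposition}

\section{Risk bounds}
\label{sec:bounds}

Only the standing assumptions are in force in this section.

\textbf{Estimation error bound}\quad Applying Proposition~\ref{prop:sum} to each choice of $T$ gives the main result.

\begin{theorem}[Estimation error bound for $\hat g^1$ and $\hat g^2$]
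\label{thm:main}
Let $\delta\in(0,1)$ and $B=2L_\ell\Rad+\Delta(\delta)$. With probability at least $1-\delta$,
\begin{equation}
\label{eq:oracle}
\R(g)-\R(g^*)\le\hR_s^2(g)-\hR_s^1(g^*)+B\qquad\text{for all }g\in\G.
\end{equation}
On the same event,
\begin{equation}
\label{eq:main}
\R(\hat g^1)-\R(g^*)\le B\qquad\text{and}\qquad\R(\hat g^2)-\R(g^*)\le B.
\end{equation}
\end{theorem}

Rademacher complexities are nonnegative, being expected suprema of centered variables, and $\Delta(\delta)\le\Delta(\delta/3)$. Hence $B$ is at most the right-hand side of \eqref{eq:old1} and at most that of \eqref{eq:old2}. Both theorems of \citet{Hien2023} therefore follow at full strength.

Taking $a=1$ and exchanging the two classes turns $\hR_s^1$ into the nonnegative PU estimator of \citet{Kiryo2017}, so Theorem~\ref{thm:main} covers that estimator as well.

\textbf{Excess risk bound}\quad Let $I(g)$ be the misclassification probability of the sign of $g$, with the value $g(x)=0$ assigned to one fixed class. Let $I^*$ and $\R^*$ be the infima of $I$ and $\R$ over all measurable functions. As in \citet{Hien2023}, a theorem of \citet{Bartlett2006} converts \eqref{eq:main} into a bound on $I$.

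\begin{corollary}
\label{cor:excess}
Suppose that $\ell(t,y)=\varphi(ty)$ with $\varphi\ge0$ classification-calibrated (Definition~\ref{def:cal}). There is a convex, strictly increasing function $\psi_\ell$ on $[0,1]$ with $\psi_\ell(0)=0$ such that, with probability at least $1-\delta$,
\[
\psi_\ell\big(I(\hat g^j)-I^*\big)\le B+\R(g^*)-\R^*\qquad\text{for }j=1,2.
\]
\end{corollary}

\section{Related work}
\label{sec:related}

\textbf{Bounds for risk estimators}\quad \citet{Niu2016} and \citet{Sakai2017} analyzed unbiased estimators by Rademacher complexity. The closest work on the nonnegative estimator is Theorem~4 of \citet{Kiryo2017}, whose proof \citet{Hien2023} adapt. It bounds the bias using (i), symmetrizes through the truncation using $|\max\{0,z\}-\max\{0,z'\}|\le|z-z'|$, applies the contraction theorem with absolute values \citep[Theorem~4.12]{Ledoux1991}, and removes those absolute values using (ii). Table~\ref{tab:compare} compares this route with ours. Taking $z'=\pi_p\R_p^+(g)$ in the Lipschitz inequality above would also avoid the bias, but would still call for uniform bounds in both directions.

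\citet{Kiryo2017} already noted that the truncated estimator dominates the unbiased one, and used this to explain its bias. They also suggested that their weaker bound for the truncated estimator is mainly due to the proof technique, which Theorem~\ref{thm:main} supports. The extension by \citet{Lu2020} keeps the bias term and analogues of (i) and (ii). Bias estimates also appear in \citet{Kato2021}, \citet{Wang2024} and the survey of \citet{Wang2026}. We are not aware of an earlier proof based on \eqref{eq:max}.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs in \citet{Hien2023} and of the present proof.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & Their Theorem 2 & Their Theorem 3 & Theorem~\ref{thm:main}\\
\midrule
Minimizers covered & $\hat g^1$ & $\hat g^2$ & both\\
Assumptions (i) and (ii) & yes & no & no\\
Bias estimate & yes & no & no\\
Uniform deviation events & 2, two-sided & 6, one-sided & 2, one-sided\\
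Ghost sample & yes & yes & no\\
Results invoked & McDiarmid, contraction & McDiarmid, contraction & Hoeffding's lemma\\
Coefficient of $L_\ell\Rad$ & 8 & 4 & 2\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Proof techniques}\quad We claim no novelty for the statement of Proposition~\ref{prop:sum}. It also follows from the inequality of \citet{McDiarmid1989}, symmetrization and one-sided contraction; see \citet{Mohri2018}. Our proof of it draws on three known ideas. Dropping an absolute value by exchanging $g$ and $g'$ comes from the proof of one-sided contraction by \citet{Meir2003}; see also \citet{Maurer2016}. The iteration of Hoeffding's lemma is the martingale method of \citet{Hoeffding1963} and \citet{Azuma1967}. Potentials in which a Rademacher sum stands for the unseen data appear in online learning \citep{Rakhlin2012}. Finally, treating $g^*$ pointwise instead of uniformly is standard for ordinary empirical risk minimization \citep[Chapter~26]{Shalev2014}.

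\section{Limitations}
\label{sec:limitations}

Like the original bounds, Theorem~\ref{thm:main} needs known priors and independent samples, and it is informative only when $\Rad$ is small. We do not claim that its constants are optimal. Two other results of \citet{Hien2023} are neither used nor reproved here: the deterministic rule for choosing a regularizer (their Theorem~1) and the bounds for a fixed classifier (their Proposition~1).

\section{Conclusion}
\label{sec:conclusion}

Writing the nonnegative estimator as a maximum of two sums reduces its analysis to a one-sided inequality and a union bound over two events. The nonnegative and the unbiased minimizers then share one proof and one bound, which is smaller than both earlier bounds. The reduction does not depend on how the two sums are controlled, so a natural next step is to combine it with variance-sensitive inequalities.

\newpage
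\appendix
\begin{center}\large\textbf{Supplementary material}\end{center}

\section{Technical proofs}

\subsection{Proof of Proposition~\ref{prop:sum}}

We use Hoeffding's lemma \citep{Hoeffding1963}: if $Y$ takes values in an interval of length $c$, then $\ln\E e^{\lambda Y}\le\lambda\E Y+\lambda^2c^2/8$ for all real $\lambda$. (The second derivative of the left-hand side is the variance of a law on that interval, so it is at most $c^2/4$.)

Put $\xi_i(g)=\E f_i(g,X_i)-f_i(g,X_i)$ and $\eta_i(g)=2L_i\sigma_ig(X_i)$, and define
\[
V_k=\E\Big[\sup_{g}\Big(\sum_{i\le k}\xi_i(g)+\sum_{i>k}\eta_i(g)\Big)\ \Big|\ X_1,\dots,X_k\Big],\qquad 0\le k\le N.
\]
Then $V_N$ is the left-hand side of \eqref{eq:sum}, and $V_0$ is the first term on its right. For any fixed bounded $F:\G\to\mathbb R$,
\begin{align*}
\E\sup_g\big(F(g)+\xi_k(g)\big)
&\stackrel{\rm(a)}{\le}\sup_g\big(\tfrac12F(g)+\E f_k(g,X_k)\big)+\E\sup_{g'}\big(\tfrac12F(g')-f_k(g',X_k)\big)\\
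&\stackrel{\rm(b)}{\le}\E\sup_{g,g'}\big(\tfrac12F(g)+\tfrac12F(g')+f_k(g,X_k)-f_k(g',X_k)\big)\\
&\stackrel{\rm(c)}{\le}\E\sup_{g,g'}\big(\tfrac12F(g)+\tfrac12F(g')+L_kg(X_k)-L_kg'(X_k)\big)\\
&\stackrel{\rm(d)}{=}\E\sup_g\big(F(g)+\eta_k(g)\big).
\end{align*}
Step (a) splits the supremum, and (b) is $\sup\E\le\E\sup$. In (c), condition \eqref{eq:cond} gives the term $L_k|g(X_k)-g'(X_k)|$, and the absolute value may be dropped because $F(g)+F(g')$ is symmetric in $g$ and $g'$. Step (d) is the average over $\sigma_k=\pm1$.

Apply this conditionally on $(X_i,\sigma_i)_{i\ne k}$, with $F=\sum_{i<k}\xi_i+\sum_{i>k}\eta_i$, and integrate out the variables with $i>k$. This gives
\[
\E[V_k\mid X_1,\dots,X_{k-1}]\le V_{k-1}.
\]
Changing $X_k$ moves every $\xi_k(g)$ by at most $c_k$ and affects no other term in the definition of $V_k$. So, given $X_1,\dots,X_{k-1}$, the variable $V_k$ lies in an interval of length $c_k$. For $\lambda>0$, Hoeffding's lemma now yields
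\[
\E\big[e^{\lambda V_k}\mid X_1,\dots,X_{k-1}\big]\le e^{\lambda V_{k-1}+\lambda^2c_k^2/8},
\]
and by induction $\E e^{\lambda(V_N-V_0)}\le e^{\lambda^2v/8}$. Markov's inequality with $\lambda=4t/v$ gives $\Pr(V_N>V_0+t)\le e^{-2t^2/v}$ for $t>0$. Take $t=\sqrt{v\ln(1/\delta)/2}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

List all the data as $X_1,\dots,X_N$. Then $\hR_s^2(g)=\sum_ih_i(g(X_i))$ and $\hA(g)=\sum_i\bar h_i(g(X_i))$, with the following summands and weights.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{lccc}
\toprule
X_i & h_i(t) & \bar h_i(t) & w_i\\
\midrule
\text{normal} & \frac{(1-a)\pi_p}{n_p}\ell(t,+1) & \frac{(1-a)\pi_p}{n_p}\ell(t,+1) & \frac{(1-a)\pi_p}{n_p}\\
\text{anomalous} & \frac{\pi_n}{n_n}\big(\ell(t,-1)-a\,\ell(t,+1)\big) & \frac{\pi_n}{n_n}\ell(t,-1) & \frac{(1+a)\pi_n}{n_n}\\
\text{unlabeled} & \frac{a}{n_u}\ell(t,+1) & 0 & \frac{a}{n_u}\\
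\bottomrule
\end{array}
\]
On $[-C_g,C_g]$, each of $h_i$ and $\bar h_i$ is $L_\ell w_i$-Lipschitz and takes values in an interval of length $C_\ell w_i$.

Fix one of the two choices $T=\hR_s^2(g^*)$ and $T=\hA(g^*)$. Then $Z(g)=\hR_s^2(g)-T$ equals $\sum_if_i(g,X_i)$, where $f_i(g,x)$ is $h_i(g(x))-h_i(g^*(x))$ or $h_i(g(x))-\bar h_i(g^*(x))$, respectively. The subtracted term does not depend on $g$, so \eqref{eq:cond} holds with $L_i=L_\ell w_i$ and $c_i=2C_\ell w_i$. Splitting the indices into the three samples, and using subadditivity of the supremum and of the square root, we get
\[
\E\sup_g\sum_iw_i\sigma_ig(X_i)\le\Rad,\qquad
\Big(\sum_iw_i^2\Big)^{1/2}\le\frac{(1-a)\pi_p}{\sqrt{n_p}}+\frac{(1+a)\pi_n}{\sqrt{n_n}}+\frac a{\sqrt{n_u}}.
\]
Hence the right-hand side of \eqref{eq:sum}, with $\delta/2$ in place of $\delta$, is at most $B$. By \eqref{eq:max} and Proposition~\ref{prop:sum}, with probability at least $1-\delta/2$,
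\[
\R(g)-\R(g^*)\le\E Z(g)\le\hR_s^2(g)-T+B\qquad\text{for all }g\in\G.
\]
With probability at least $1-\delta$ this holds for both choices of $T$, and therefore for the larger one, which is $\hR_s^1(g^*)$. This proves \eqref{eq:oracle}. Taking $g=\hat g^j$ and using \eqref{eq:erm} gives \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:excess}}

For a classification-calibrated $\varphi\ge0$, \citet[Theorem~1 and Lemma~2]{Bartlett2006} provide a convex function $\psi_\ell$ on $[0,1]$, zero at $0$ and positive elsewhere, such that $\psi_\ell(I(g)-I^*)\le\R(g)-\R^*$ for every measurable $g$. Such a function is strictly increasing. Take $g=\hat g^j$ and apply \eqref{eq:main}. \hfill$\square$

\section{Some definitions}

\begin{definition}[\citealp{Bartlett2006}]
\label{def:cal}
For $\theta\in[0,1]$, let $Q_\theta(t)=\theta\varphi(t)+(1-\theta)\varphi(-t)$. The function $\varphi$ is classification-calibrated if, whenever $\theta\ne1/2$,
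\[
\inf_{t:\ t(2\theta-1)\le0}Q_\theta(t)>\inf_{t\in\mathbb R}Q_\theta(t).
\]
\end{definition}

\end{document}
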